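\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of the Low-Rank Bottleneck in Number of Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer with small heads cannot in general reproduce a layer with larger heads. We ask how many heads of size $r$ a single layer needs to approximate a layer of head size $p>r$, with uniform error $\eps$ on tokens in the unit ball. Suppose that $r\ge2$ and $p-r$ is even. For one target head whose score matrix has norm at most $\beta\ge1$, and with the error taken over all sequence lengths, the worst-case answer is
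\[
\Theta_p\big((\beta\log(1/\eps))^{2(p-r)}\big)
\]
once $\eps$ is below $\beta^{-2}$ and an absolute constant. Moreover, every fixed layer that truly has head size $p$ needs order $\log^{2(p-r)}(1/\eps)$ heads already on three tokens. The rate in $\eps$ therefore does not depend on whether the head size exceeds the sequence length. The lower bounds hold for all $r<p$ and allow unbounded weights. For odd $p-r$ or $r=1$, we match the rate in $\eps$ when the score matrices have norm at most one, and otherwise up to one factor of $\log(1/\eps)$.
\end{abstract}

\section{Introduction}
A multi-head attention layer \citep{vaswani} can be enlarged by adding heads or by increasing the head size, the dimension in which each head compares queries with keys. \citet{bhoj} showed that these two choices are not interchangeable. The head size bounds the rank of the score matrix, and they called the resulting limitation the low-rank bottleneck.

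Their analysis has two parts. The first shows that a large enough head can produce any positive attention pattern on one input of full column rank, which leads them to recommend a head size equal to the sequence length. The second exhibits layers with large heads that no layer with equally many small heads can represent. It shows that the approximation error is positive, but gives neither its size nor the effect of adding heads.

In this paper we make the second result quantitative and show how far it can be improved. The error can always be driven to zero by adding heads. When the smaller head size is at least two and the gap between the sizes is even, the required number of heads is a power of $\log(1/\eps)$ whose exponent is exactly twice the gap. This covers every pair of even head sizes. Table~\ref{tab} lists the bounds in all cases.

\begin{table}[h]
\centering
\begin{tabular}{|l|c c|}
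\hline
Case & Heads needed & Heads sufficient\\
\hline
$r\ge2$ and $s$ even & $(\beta L)^{2s}$ & $(\beta L)^{2s}$\\
any $r<p$, $\beta=1$ & $L^{2s}$ & $L^{2s}$\\
any $r<p$, $\beta$ fixed & $L^{2s}$ & $L^{2s+1}$\\
\hline
\end{tabular}
\caption{Worst-case number of heads of size $r$ that replace one head of size $p$ and score norm $\beta\ge1$ at all sequence lengths. Here $s=p-r$, $L=\log(1/\eps)$, and $\eps\le\beta^{-2}$ is small. Constants depend on $p$, and the last two upper bounds also on the target.}
\label{tab}
\end{table}

Our results concern one attention layer and uniform error on tokens in the unit ball.
\begin{itemize}
\item We give an explicit head that needs $(c/p)^{2p}(\beta L)^{2s}$ smaller heads, for small $\eps\le\beta^{-2}$ and error taken over all lengths (Theorem~\ref{thm:long}). The approximating weights are unrestricted.
\item We show that every layer of true head size $p$ needs $\Omega(L^{2s})$ smaller heads at each fixed length $n\ge3$. For the layers of \citet{bhoj}, $n=2$ is enough (Theorem~\ref{thm:short}).
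\item We match both bounds when $r\ge2$ and $s$ is even, by writing a large head as an average of derivatives of small heads (Theorem~\ref{thm:even}). A second construction gives the other rows of the table (Theorem~\ref{thm:other}).
\end{itemize}

\subsection{Related Works}
\citet{amsel} is the closest earlier work. For the nearest neighbor function in dimension $d$, they show that mean squared error $\eps$ requires about $(d/r)^{\Omega(1/\eps)}$ heads of rank $r$ when $d$ is large. At high accuracy and for $r\le d-3$, they obtain $\Omega(2^{d-(r+1)\log_2(2d/r)})$ heads. These bounds stop growing as $\eps\to0$ with $d$ fixed, and their rank-one upper bound for two tokens has a different exponent. We obtain matching exponents for softmax targets, and our lower bounds apply even to a gap of one. Our results do not imply their bounds at constant mean squared error. The first step in the proof of Theorem~\ref{thm:long} borrows their idea, which follows \citet{ys}, of combining shifted thresholds into an oscillating function.

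\citet{tran} prove that heads with distinct scores are linearly independent. This obstructs exact representation by any number of smaller heads, but gives no rate. \citet{raikova} characterizes convex mixtures of size-one heads on a fixed input and finds errors that no number of heads removes. Our heads have their own signed value matrices, as in the standard architecture.

\citet{maiorov} and \citet{geuchen} determine how well sums of $H$ functions, each of $\ell$ linear forms, approximate Sobolev classes on $\R^D$. Their rates are powers of $H^{1/(D-\ell)}$, which suggests our exponent with $D=2p$ and $\ell=2r$. However, their lower bounds are for the worst function in a class, and their upper bounds use freely chosen profiles. We need a specific target and actual softmax heads. From this literature we take projection onto polynomials on a ball, polynomials that vanish on the ridge directions \citep{lp}, and finite differences in the weights \citep{mhaskar}.

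\citet{cq} study the Radon transform on spheres through the origin. Lemma~\ref{lem:planes} uses the same geometry. Its reduction to an Abel integral, which is inverted by differentiation in one parity, is classical for Radon transforms \citep{helgason}.

\section{Attention Layers and Lower Bounds}
This section defines the approximation problem and states both lower bounds. Throughout, $d\ge p>r\ge1$, $s=p-r$, $D=2p$ and $L=\log(1/\eps)$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. The positive constants $c,C$ may change from line to line.

\subsection{Heads and Approximation Error}
For $X\in\R^{d\times n}$ and a score matrix $U\in\R^{d\times d}$, put
\[
\Phi(U)(X)=X\cdot\mathrm{Softmax}[X^TUX],
\]
with the softmax applied to columns. A layer with $h$ heads of size $p$ is a map
\begin{equation}\label{eq:layer}
g=\sum_{i=1}^hV_i\,\Phi(U_i),
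\end{equation}
where all $U_i$ and $V_i$ have rank at most $p$. This is the FixedMultiHead layer of \citet{bhoj}. The matrix $U_i$ absorbs the key and query projections and the scaling, and $V_i$ absorbs the value and output projections.

Let $\|g\|_n$ be the largest norm of a column of $g(X)$, over inputs with $n$ columns of norm at most one. Let $\|g\|_\infty=\sup_n\|g\|_n$. For $n\le\infty$, define $N_n(g,r,\eps)$ as the least $H\ge1$ for which some layer $f$ with $H$ heads of size $r$ has $\|f-g\|_n\le\eps$. Thus $N_\infty$ asks for one set of weights that works at every length.

Both lower bounds use inputs made of $n_1$ copies of a token $y$ followed by $n_2$ copies of $y+x$. On such an input, the first column of $V\Phi(U)$ is
\begin{equation}\label{eq:two}
Vy+Vx\,\sigma(x^TUy+b),\qquad \sigma(t)=\frac1{1+e^{-t}},\quad b=\log\frac{n_2}{n_1}.
\end{equation}
Restrict each of $x$ and $y$ to a $p$-dimensional subspace, and use coordinates $w=(x,y)\in\R^D$. If $U$ has rank at most $r$, then $x^TUy$ depends on at most $2r$ linear forms in $w$. A layer $f$ with $H$ heads of size $r$ therefore determines subspaces $E_1,\dots,E_H\subset\R^D$ of dimension $2r$, with orthogonal projections $P_j$, such that every coordinate of its first column lies in
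\[
\cR=\operatorname{span}_{\C}\{\ell(w)\rho(P_jw):\ j\le H,\ \ell\text{ affine},\ \rho\text{ smooth}\}.
\]
The space $\cR$ contains the affine functions, is invariant under translations, and does not depend on $b$.

\subsection{Long Sequences}
Let $\Pi$ be the projection of $\R^d$ onto its first $p$ coordinates, and let $g_\beta=\Pi\,\Phi(\beta\Pi)$. This is a single head of size $p$.

\begin{theorem}\label{thm:long}
There are absolute constants $c,\eps_0>0$ such that, for $\beta\ge1$ and $0<\eps\le\min(\eps_0,\beta^{-2})$,
\[
N_\infty(g_\beta,r,\eps)\ge(c/p)^{2p}\,\big(\beta\log(1/\eps)\big)^{2(p-r)}.
\]
\end{theorem}

The space $\cR$ is invariant under translations, so if it approximates one rapidly oscillating function then it approximates many nearly orthogonal ones. A dimension count then bounds $H$, whatever the size of the weights.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
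Suppose that $f$ has $H$ heads and $\|f-g_\beta\|_\infty\le\eps$. Take $x,y$ in the range of $\Pi$, and let $B_a\subset\R^D$ be the ball of radius $a$ around $(e_1/2,0)$. On $B_{1/4}$, both tokens lie in the unit ball, $1/4\le x_1\le3/4$, and $|x\cdot y|\le1$.

\paragraph{Step 1: an oscillating function.}
By \eqref{eq:two}, the function $x_1\sigma(\beta x\cdot y+b)$ has uniform distance at most $\eps$ from $\cR$ on $B_{1/4}$ whenever $e^b$ is rational. By continuity this holds for all real $b$. The Fourier transform of the logistic density gives
\[
\int_\R\sigma'(t+b)e^{-i\omega b}\,db=\frac{\pi\omega}{\sinh\pi\omega}\,e^{i\omega t}.
\]
For $|t|\le\beta$, the range $|b|>\beta+L$ contributes at most $2\eps$. Integration by parts writes the rest as an integral of $\sigma(t+b)$ against a measure in $b$ of total variation at most $2+2(\beta+L)\omega$. Set $\omega=L/(4\pi)$ and $T=\beta\omega$. Since $\sinh(u)/u\le e^u$,
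\[
\dist\big(x_1e^{iTx\cdot y},\cR\big)\le e^{\pi\omega}\big(4+2(\beta+L)\omega\big)\eps\le\eps^{3/4}\big(4+(\eps^{-1/2}+L)L\big).
\]
Choose $\eps_0$ so that this is less than $1/16$ and $T\ge1$.

\paragraph{Step 2: its translates.}
For each $\alpha\in\mathbb Z^D$ with $|\alpha|\le T/(64\pi)$, define a shift $(x^\alpha,y^\alpha)$ by $T(y^\alpha,x^\alpha)=8\pi\alpha$. The shifts have norm at most $1/8$, and their number $M$ is at least $(T/(64\pi\sqrt D))^D$. Up to a constant of modulus one, the corresponding translate of $x_1e^{iTx\cdot y}$ is
\[
\psi_\alpha=(x_1+x_1^\alpha)\,\eta_\alpha,\qquad \eta_\alpha(w)=e^{iTx\cdot y}e^{8\pi i\alpha\cdot w}.
\]
On $B_{1/8}$, we have $|\psi_\alpha|\ge1/4$, and $\psi_\alpha$ is within $1/16$ of an element of $\cR$.

We now work in $L^2$ of the uniform probability measure on $B_{1/8}$. The $\eta_\alpha$ are orthonormal for the uniform measure on the circumscribed cube, whose volume is $\kappa\le D^{D/2}$ times that of the ball. Bessel's inequality gives $\sum_\alpha|\langle\eta_\alpha,u\rangle|^2\le\kappa\|u\|_{L^2}^2$ for every $u$. Since $|x_1|\le5/8$ and $|x_1^\alpha|\le1/8$, the triangle inequality yields
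\begin{equation}\label{eq:bessel}
\sum_\alpha|\langle\psi_\alpha,u\rangle|^2\le\kappa\|u\|_{L^2}^2.
\end{equation}

\paragraph{Step 3: counting dimensions.}
On $[-1,1]$, the Taylor polynomial of $e^{iTt}$ of degree $\lceil6T\rceil$ has error at most $(e/6)^7<1/16$. Hence each $\psi_\alpha$ is within $1/16$ of a polynomial of degree at most $K=2\lceil6T\rceil+1\le15T$. Let $Y$ be the orthogonal projection of $\cR$ onto the polynomials of degree at most $K$. Then $\dist(\psi_\alpha,Y)\le1/8$, so the projection of $\psi_\alpha$ onto $Y$ has norm at least $1/8$. Summing \eqref{eq:bessel} over an orthonormal basis of $Y$ gives $M/64\le\kappa\dim Y$.

To bound $\dim Y$, move the center of the ball to the origin and write $w=(u,v)\in E_j\oplus E_j^\perp$. Integrating a monomial $u^\gamma v^\delta$ over $v$ gives a multiple of $u^\gamma(1/64-|u|^2)^{s+|\delta|/2}$, and gives zero if the degree $|\delta|$ is odd. So the inner products of $\ell(w)\rho(u)$ with polynomials of degree at most $K$ depend only on the moments of $\rho$ of degree at most $K+1$, for the weight $(1/64-|u|^2)^s$. There are at most $(K+2)^{2r}$ such moments, and the affine functions have dimension $D+1$. Thus $\dim Y\le H(D+1)(17T)^{2r}$, and
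\[
H\ge\frac{T^{2s}}{64(D+1)\,17^{2r}(64\pi D)^D}\ge(c/p)^{2p}(\beta L)^{2s}.\qedhere
\]
\end{proof}

\subsection{Short Sequences}
The preceding proof used long sequences to vary $b$. Our next result shows that the same power of $L$ is needed at a fixed length, and for every target.

In \eqref{eq:layer}, merge terms with the same score matrix and delete those whose value matrix is then zero. We call the result the \emph{reduced form} of $g$. Its value matrices may have any rank. The largest rank of a remaining score matrix is the \emph{true head size} of $g$.

\begin{theorem}\label{thm:short}
Let $g$ have true head size $p>r$. Suppose that $n\ge3$, or that $n=2$ and the reduced form of $g$ has one term. There is $c=c(g,n)>0$ such that, for $0<\eps<1$,
\[
N_n(g,r,\eps)\ge c\,\log^{2(p-r)}(1/\eps).
\]
\end{theorem}

The targets in Theorem~2 of \citet{bhoj} have one shared score matrix of rank $p$ and an invertible total value matrix. Theorem~\ref{thm:short} covers them for every $n\ge2$. It replaces their positive error by the bound $\exp(-CH^{1/(2s)})$, valid for any number $H$ of heads. The proof, in Appendix~\ref{app:short}, finds a differential operator that annihilates all the small heads, and uses a complex pole of $\sigma$ to show that it cannot nearly annihilate $g$.

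\section{Replacing a Large Head by Small Heads}
In this section we show that the exponent in Theorems~\ref{thm:long} and~\ref{thm:short} cannot be increased.

\begin{theorem}\label{thm:even}
Let $r\ge2$ and let $p-r$ be even. Let $g$ have $h$ heads of size $p$, with $\|U_i\|\le\beta$ for some $\beta\ge1$ and $\sum_i\|V_i\|\le1$. For $0<\eps\le1/2$,
\[
N_\infty(g,r,\eps)\le C\,h\,\big(\beta\log(\beta/\eps)\big)^{2(p-r)},
\]
where $C$ depends only on $p$. The new score matrices can be taken of norm at most $\beta$, and the new value matrices of norm at most $C(\beta/\eps)^C$.
\end{theorem}

We begin with a reduction for one score matrix $U$. Factor $U=W_k^TW_q$ with $W_k,W_q\in\R^{p\times d}$, $\|W_k\|\le\beta$ and $\|W_q\|\le1$. For $m\le p$ and an $m\times m$ matrix $A$, define
\begin{equation}\label{eq:psi}
\Psi(A)=\Phi\big(W_k^T(I_{p-m}\oplus A)W_q\big).
\end{equation}
Then $\Psi(I)=\Phi(U)$, and the score matrix of $\Psi(A)$ has rank at most $p-m+\operatorname{rank}A$. Each column of $\Psi(A)(X)$ equals $\varphi(Ay)$ for a real vector $y$ with $|y|\le1$ and a function
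\[
\varphi(a)=\frac{\sum_ix_i\,e^{b_i+k_i\cdot a}}{\sum_ie^{b_i+k_i\cdot a}}.
\]
Here the $x_i$ are the tokens, $b_i\in\R$, $k_i\in\R^m$ and $|k_i|\le\beta$. If $a$ is complex with $|\operatorname{Im}a|\le3/(2\beta)$, all terms of the denominator have argument in $[-3/2,3/2]$. So $\varphi$ is holomorphic there, and
\begin{equation}\label{eq:tube}
|\varphi(a)|\le1/\cos(3/2)<15
\end{equation}
at every sequence length.

The key step is to recover $\varphi(y)$ from a family of rank-two matrices with only $2s$ parameters. Let $u,v$ be a uniformly random orthonormal pair in $\R^m$, and put $J=uv^T-vu^T$. Then $P=-J^2$ is the projection onto their plane. Define
\[
A(J,t)=\frac{tJ-J^2}{1+t^2}.
\]
For real $t$, this matrix has rank two and norm at most one. We write $[t^s]$ for the Taylor coefficient of order $s$ at $t=0$.

\begin{lemma}\label{lem:planes}
Let $s=2\nu\ge2$ be even and $m=s+2$. For every smooth function $\varphi$ on $\R^m$ and every $y\in\R^m$,
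\[
\varphi(y)=(-1)^\nu\,[t^s]\ \frac{\E\,\varphi(A(J,t)y)}{1+t^2}.
\]
\end{lemma}

\begin{proof}
The case $y=0$ is immediate, so rescale to $|y|=1$. The variable $\rho=|Py|^2$ has the Beta density $\nu(1-\rho)^{\nu-1}$ on $[0,1]$. The vector $Jy$ is orthogonal to both $y$ and $Py$, and $|Jy|=|Py|$. Hence $a=A(J,t)y$ satisfies
\[
y\cdot a=|a|^2=\frac{\rho}{1+t^2}.
\]
Let $M(\lambda)$ be the mean of $\varphi$ over the sphere $\{a:y\cdot a=|a|^2=\lambda\}$. It is continuous on $[0,1]$, and $M(1)=\varphi(y)$. The law of $a$ is invariant under orthogonal maps that fix $y$. With $\tau=t^2$, the function being expanded is therefore
\[
\Gamma(\tau)=\frac{\nu}{1+\tau}\int_0^1M\Big(\frac\rho{1+\tau}\Big)(1-\rho)^{\nu-1}d\rho
=\nu\int_0^{1/(1+\tau)}M(\lambda)\big(1-(1+\tau)\lambda\big)^{\nu-1}d\lambda .
\]
Differentiating $\nu-1$ times gives $(-1)^{\nu-1}\nu!\int_0^{1/(1+\tau)}\lambda^{\nu-1}M(\lambda)\,d\lambda$. So $\Gamma\in C^\nu[0,\infty)$ and $\Gamma^{(\nu)}(0)=(-1)^\nu\nu!\,M(1)$. By Taylor's theorem, the coefficient of $t^{2\nu}$ in $\Gamma(t^2)$ is $(-1)^\nu\varphi(y)$.
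\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Constants in this proof depend only on $p$. Fix one score matrix $U$ and take $m=s+2$ in \eqref{eq:psi}, so that $\Psi(A(J,t))$ has score rank at most $r$. For an arbitrary input and output column, set
\[
F(J,t)=\frac{\varphi(A(J,t)y)}{1+t^2},\qquad F_s(J)=[t^s]F(J,t).
\]
Lemma~\ref{lem:planes} says that this column of $\Phi(U)$ equals $(-1)^\nu\E F_s(J)$.

Now let $J$ be any complex matrix within $c/\beta$ of the cube $[-1,1]^{m\times m}$, and let $t\in\C$ with $|t|\le c/\beta$. For small $c$, the matrix $A(J,t)$ is within $1/\beta$ of a real matrix. By \eqref{eq:tube}, $F$ is holomorphic and bounded by $30$ on this set. Cauchy's estimate gives $|F_s|\le C\beta^s$. The tensor Chebyshev coefficients of $F_s$ of total degree $j$ are consequently at most $C\beta^se^{-cj/\beta}$. Truncating at total degree $k$ gives error at most $C\beta^{s+m^2}e^{-ck/\beta}$ on the cube. This is at most $\eps/4$ for some $k\le C\beta\log(\beta/\eps)$.

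The random matrix $J$ lies in the compact real algebraic set
\[
\mathcal J=\{J:\ J^T=-J,\ J^3=-J,\ \operatorname{tr}J^2=-2\},
\]
which is contained in the cube. This is the manifold of oriented planes in $\R^m$, of dimension $2(m-2)=2s$. By the standard bound on Hilbert functions, polynomials of degree at most $k$ restrict to a space of dimension at most $Ck^{2s}$ on $\mathcal J$. Carath\'eodory's theorem then provides at most $Ck^{2s}$ points $J_l\in\mathcal J$ and probability weights $\mu_l$ that reproduce the expectation of every such polynomial. Therefore
\[
\Big|\E F_s(J)-\sum_l\mu_lF_s(J_l)\Big|\le\eps/2 .
\]

Next replace $[t^s]$ by a finite difference with step $\delta=c\eps/\beta^{s+1}$. Since $|\partial_t^{s+1}F|\le C\beta^{s+1}$ on $[0,s\delta]$, this adds an error of at most $\eps/2$. None of these choices depends on the input or the column. We conclude that
\[
\Big\|\Phi(U)-\frac{(-1)^\nu}{s!\,\delta^s}\sum_l\mu_l\sum_{j=0}^s(-1)^{s-j}\binom sj\Psi\big(A(J_l,j\delta)\big)\Big\|_\infty\le\eps .
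\]
Apply this to each $U_i$, multiply by $V_i$, and sum. Finally, use the singular value decomposition to split $V_i$ into $\lceil p/r\rceil$ matrices of rank at most $r$ and norm at most $\|V_i\|$. The head count and both norm bounds follow.
\end{proof}

\subsection{Head Size vs.\ Sequence Length}
Lemma~\ref{lem:planes} needs two dimensions for the plane and an even gap. In the remaining cases we use complex lines in place of real planes, and return to real weights by analytic continuation. The proof is in Appendix~\ref{app:other}.

\begin{theorem}\label{thm:other}
Let $g$ be a layer of head size $p$, and let $1\le r<p$. There is $C=C(g,p)$ such that the following hold for $0<\eps\le1/2$.
\begin{itemize}
\item[(a)] If all $\|U_i\|\le1$, then $N_\infty(g,r,\eps)\le C\log^{2(p-r)}(1/\eps)$.
\item[(b)] In all cases, $N_\infty(g,r,\eps)\le C\log^{2(p-r)+1}(1/\eps)$.
\end{itemize}
\end{theorem}

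Since $N_n\le N_\infty$, and $\log(\beta/\eps)\le\frac32L$ when $\eps\le\beta^{-2}$, the four theorems combine as follows.

\begin{corollary}\label{cor}
(i) Let $r\ge2$ and let $p-r$ be even. For $\beta\ge1$ and $0<\eps\le\min(\eps_0,\beta^{-2})$,
\[
N_\infty(g_\beta,r,\eps)=\Theta_p\big((\beta\log(1/\eps))^{2(p-r)}\big).
\]
This is the largest order among heads of size $p$ with $\|U\|\le\beta$ and $\|V\|\le1$.

(ii) Let $g$ and $n$ be as in Theorem~\ref{thm:short}. Suppose that $r\ge2$ and $p-r$ is even, or that all $\|U_i\|\le1$. Then both $N_n(g,r,\eps)$ and $N_\infty(g,r,\eps)$ are $\Theta(\log^{2(p-r)}(1/\eps))$ as $\eps\to0$.
\end{corollary}

For example, replacing a layer of true head size $66$ by heads of size $64$ takes $\Theta(\log^4(1/\eps))$ heads. This holds for three tokens, far below the head size, and equally for a million tokens. It is consistent with the representation theorem of \citet{bhoj}, in which the weights are chosen for one input. Once the same weights must serve all inputs, the exponent in Corollary~\ref{cor} does not change at $r=n$.

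\section{Conclusion}
We measured the low-rank bottleneck by the number of small heads needed to overcome it in one layer. For an even gap with $r\ge2$, each missing dimension costs a factor $(\beta\log(1/\eps))^2$ in the worst case at high accuracy. The constants depend on the head size and can be large, so the constructions describe expressive power and are not a practical compression method. One case remains open. For large scores with an odd gap or $r=1$, we only place the exponent of $\log(1/\eps)$ between $2(p-r)$ and $2(p-r)+1$. For odd gaps the Abel integral in Lemma~\ref{lem:planes} has no local inverse, and we do not know whether the true head count reflects this parity.

\appendix
\section{Notation}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Token dimension, number of tokens & $d$, $n$\\ \hline
Head size and head count of the target & $p$, $h$\\ \hline
Head size and head count of the approximation & $r$, $H$\\ \hline
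Gap between the head sizes & $s=p-r$\\ \hline
Bound on the score norms & $\beta$\\ \hline
Error and its logarithm & $\eps$, $L=\log(1/\eps)$\\ \hline
\end{tabular}
\end{center}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:short}}\label{app:short}
Constants here depend only on $g$ and $n$. Write $g$ in reduced form, with $\operatorname{rank}U_1=p$. Choose $R_1,R_2\in\R^{d\times p}$ and a unit vector $z$ such that $R_1^TU_1R_2$ is invertible, $R_1^T(U_i-U_1)R_2\ne0$ for $i\ge2$, and $z^TV_1R_1\ne0$. A generic choice works. Scale $R_1,R_2$ so that $R_2y$ and $R_2y+R_1x$ lie in the unit ball for all $w=(x,y)\in[-1,1]^D$.

Use one copy of the first token and $n-1$ copies of the second, so that $b=\log(n-1)$. By \eqref{eq:two}, the component along $z$ of the first column of $g$ is
\[
F(w)=\ell_0(w)+\sum_i\ell_i(w)\,\sigma(Q_i(w)+b),\qquad Q_i(w)=x^TR_1^TU_iR_2y,
\]
with linear functions $\ell_i$ and $\ell_1\ne0$. The linear map $\nabla Q_1$ is invertible. A layer with $H$ heads and error at most $\eps$ gives a real function $S\in\cR$ with $|F-S|\le\eps$ on the cube.

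\paragraph{Step 1: annihilating the small heads.}
Let $k=\lfloor(D!\,H)^{1/(2s)}\rfloor+1\ge2$. The real homogeneous polynomials $q$ of degree $k$ on $\R^D$ form a space of dimension at least $k^{D-1}/(D-1)!$. Requiring $\nabla q=0$ on every $E_j$ imposes at most $HDk^{2r-1}$ linear conditions, which is fewer. Fix a nonzero solution. By Euler's identity, $q$ also vanishes on every $E_j$.

A homogeneous polynomial that vanishes on $E_j$, applied as a differential operator, annihilates smooth functions of $P_jw$. For affine $\ell$, the product rule gives
\[
q(\partial)[\ell u]=\ell\,q(\partial)u+\sum_a(\partial_a\ell)\,(\partial_aq)(\partial)u .
\]
Hence $q(\partial)S=0$.

Fix a closed ball $B\subset(-1/2,1/2)^D$, independent of $q$, on which none of $\ell_1$, $Q_1$ and $Q_i-Q_1$ ($i\ge2$) vanishes. Normalize $q$ so that $\max_B|q(\nabla Q_1(w))|=1$, and let $w_0$ attain the maximum. Since $q$ is bounded by one on a fixed ellipsoid, Chebyshev's growth inequality bounds the sum of the moduli of its coefficients by $C^k$. Put
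\[
G=\frac{q(\partial)F}{k!},\qquad \Delta_i=1+e^{Q_i+b},\qquad \Delta=\prod_i\Delta_i .
\]

\paragraph{Step 2: an upper bound on $G$.}
The function $\Delta F$ is entire, and so is $\Delta^{k+1}G$. Let $w$ lie in a fixed bounded subset of $\C^D$, with $\Delta(w)\ne0$. On the polydisc of radius $c|\Delta(w)|$ around $w$, we have $|\Delta|\ge|\Delta(w)|/2$, and thus $|F|\le C/|\Delta(w)|$. Cauchy's estimate gives
\begin{equation}\label{eq:entire}
|\Delta^{k+1}G|\le C^k\quad\text{on each fixed bounded set.}
\end{equation}
Since $\Delta\ge1$ on $\R^D$, it follows that $|G|\le C^k$ on a fixed complex neighborhood of the cube.

\paragraph{Step 3: a lower bound on $G$.}
Choose $t_*\in\C$ with $t_*^2Q_1(w_0)+b=i\pi$, and set $w_*=t_*w_0$. The number $t_*$ lies in a fixed compact subset of $\C\setminus\R$, and $\Delta_1(w_*)=0$. If $g$ has further terms, then $n\ge3$ and $b>0$. For $i\ge2$, the real part of $Q_i(w_*)+b$ equals $b(1-Q_i(w_0)/Q_1(w_0))$, which is bounded away from zero. So $|\Delta_i(w_*)|\ge c$.

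We have $\sigma(Q_1+b)=1-1/\Delta_1$, and $\nabla\Delta_1=-\nabla Q_1$ at $w_*$. In $\Delta^{k+1}G$, only the term with a pole of order $k+1$ in $\Delta_1$ survives at $w_*$. Therefore
\[
|(\Delta^{k+1}G)(w_*)|=|\ell_1(w_*)|\,|q(\nabla Q_1(w_*))|\prod_{i\ge2}|\Delta_i(w_*)|^{k+1}\ge c^k,
\]
because $|q(\nabla Q_1(w_*))|=|t_*|^k$.

Apply the two-constants theorem to the entire function $W(t)=(\Delta^{k+1}G)(tw_0)$, on a fixed large disc slit along $[-1,1]$. Together with \eqref{eq:entire}, it gives
\[
c^k\le|W(t_*)|\le C^k\Big(\max_{[-1,1]}|W|\Big)^\theta
\]
for a fixed $\theta>0$. As $\Delta$ is bounded on the cube, $|G|\ge c^k$ at some point of $[-1/2,1/2]^D$. By Step~2, $|\nabla G|\le C^k$ on the cube. So $|G|\ge c^k$ on a whole ball of radius $c^k$ inside $[-3/4,3/4]^D$. With $\chi(w)=\prod_a(1-w_a^2)^k$, we obtain
\[
\int_{[-1,1]^D}\chi G^2\ge c^k .
\]

\paragraph{Step 4: integration by parts.}
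All derivatives of $\chi G$ of order less than $k$ vanish on the boundary of the cube. Step~2 and Cauchy's estimate give $|q(\partial)(\chi G)|\le k!\,C^k$ on the cube. Using $q(\partial)S=0$,
\[
c^k\le\int\chi G^2=\frac1{k!}\int\chi G\;q(\partial)(F-S)=\frac{(-1)^k}{k!}\int(F-S)\,q(\partial)(\chi G)\le C^k\eps .
\]
Thus $L\le Ck\le CH^{1/(2s)}$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:other}}\label{app:other}
We first record how values at complex parameters can be obtained from real ones.

\begin{lemma}\label{lem:real}
Let $\Omega\subset\C^l$ be a connected open set containing $0$, and let $F$ be a holomorphic map from $\Omega$ to a complex Banach space. Let $Y_k$ be the span of the Taylor coefficients of $F$ at $0$ whose indices are all at most $k$.
\begin{itemize}
\item[(i)] For compact $Z\subset\Omega$, there are $c,C>0$ with $\dist(F(z),Y_k)\le Ce^{-ck}$ for all $z\in Z$ and all $k$.
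\item[(ii)] Each element of $Y_k$ is a limit of linear combinations of $(k+1)^l$ values of $F$ at real points.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda$ be a functional of norm one that vanishes on $Y_k$. Then $\lambda\circ F$ vanishes to order greater than $k$ at $0$, and is locally bounded independently of $\lambda$ and $k$. By the Schwarz lemma, it is at most $C2^{-k}$ on a fixed ball. Hadamard's three circles theorem, applied on complex lines along finitely many chains of overlapping balls, gives the bound $Ce^{-ck}$ on $Z$. The Hahn--Banach theorem now gives (i). For (ii), all these Taylor coefficients are limits of finite differences on the common grid $\delta\{0,\dots,k\}^l$ as $\delta\to0$.
\end{proof}

As in Theorem~\ref{thm:even}, it suffices to approximate one map $\Phi(U)$ and then split the value matrices. Take $m=s+1$ in \eqref{eq:psi}, so that matrices $A$ of rank at most one give score rank at most $r$. By \eqref{eq:tube}, $\Psi$ is holomorphic on $\{\|\operatorname{Im}A\|<3/(2\beta)\}$, with values in the Banach space of complex-valued maps of finite norm $\|\cdot\|_\infty$. Here $\operatorname{Im}A$ is taken entrywise. We may allow complex coefficients in a combination of real heads, since taking real parts does not increase the error.

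Let $u$ be uniform on the unit sphere of $\C^m$. Every homogeneous polynomial $\phi$ of degree $j$ satisfies the classical identity
\[
\E\,\phi(uu^*y)=\phi(y)\Big/\binom{j+s}s .
\]
Indeed, by unitary invariance and homogeneity we may take $y=e_1$. Averaging over the phases of $u_2,\dots,u_m$ leaves $\phi(e_1)\,\E|u_1|^{2j}$, and $\E|u_1|^{2j}=j!\,s!/(j+s)!$. Let $\Psi_j$ be the homogeneous part of $\Psi$ of degree $j$. Each column of $\Psi(A)(X)$ is a function of $Ay$, so
\begin{equation}\label{eq:complex}
\Psi_j(I)=\binom{j+s}s\,\E\,\Psi_j(uu^*).
\end{equation}

\paragraph{Case (a).}
Take $\beta=1$. The series $\sum_j\Psi_j(A)$ converges locally uniformly on $\{\|A\|<3/2\}$. On this ball define
\[
\Lambda(A)=\frac1{s!}\,\partial_t^s\big[t^s\Psi(tA)\big]_{t=1}=\sum_j\binom{j+s}s\Psi_j(A).
\]
By \eqref{eq:complex}, $\Psi(I)=\E\,\Lambda(uu^*)$.

For each $a\le m$, let $z=(u_i,v_i)_{i\ne a}\in\C^{2s}$. Set $u_a=1$, $v_a=1-\sum_{i\ne a}u_iv_i$, and $A_a(z)=uv^T$. The set $Z_a$ of points with all $|u_i|\le1$ and $v=\bar u/|u|^2$ is compact and connected, and contains $0$. Every Hermitian projection of rank one equals $A_a(z)$ for some $a$ and some $z\in Z_a$.

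Apply Lemma~\ref{lem:real} to $\Lambda\circ A_a$ on the component of $\{\|A_a(z)\|<3/2\}$ that contains $Z_a$. Averaging over $u$ shows that $\Psi(I)$ is within $Ce^{-ck}$ of the sum of the $m$ resulting spaces $Y_k$. For real $z$, the matrix $A_a(z)$ is real and has rank one, and $\Lambda(A_a(z))$ is a limit of combinations of $s+1$ values $\Psi(tA_a(z))$ with $t$ real. Hence $m(s+1)(k+1)^{2s}$ terms give error at most $2Ce^{-ck}$. Take $k=\lceil CL\rceil$.

\paragraph{Case (b).}
Apply Lemma~\ref{lem:real}(i) to $t\mapsto\Psi(tI)$ on the strip $|\operatorname{Im}t|<3/(2\beta)$. It places $\Psi(I)$ within $Ce^{-ck}$ of the span of $\Psi_0(I),\dots,\Psi_k(I)$.

By \eqref{eq:complex}, $\Psi_j(I)$ lies in the span of the coefficients of the polynomial $(u,v)\mapsto\Psi_j(uv^T)$. This polynomial is homogeneous of degree $j$ in each of $u$ and $v$, so setting $u_1=v_1=1$ preserves its list of coefficients. For $j\le k$, these are Taylor coefficients, with all indices at most $k$, of
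\[
(t,u_2,\dots,u_m,v_2,\dots,v_m)\longmapsto\Psi(t\,uv^T).
\]
This map has $2s+1$ variables. By Lemma~\ref{lem:real}(ii), $(k+1)^{2s+1}$ of its values at real points give error at most $2Ce^{-ck}$. Again take $k=\lceil CL\rceil$. \qed

\end{document}
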